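\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\def\av{\mathbf a}\def\ev{\mathbf e}\def\uv{\mathbf u}\def\vv{\mathbf v}
\def\wv{\mathbf w}\def\xv{\mathbf x}\def\zv{\mathbf z}
\def\Av{\mathbf A}\def\Dv{\mathbf D}\def\Iv{\mathbf I}\def\Mv{\mathbf M}
\def\Qv{\mathbf Q}\def\Sv{\mathbf S}\def\Vv{\mathbf V}\def\Wv{\mathbf W}
\def\Xv{\mathbf X}\def\Zv{\mathbf Z}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Piv}{\boldsymbol\Pi}
\newcommand{\Sigmav}{\boldsymbol\Sigma}
\newcommand{\Uc}{\mathcal U}\newcommand{\Vc}{\mathcal V}\newcommand{\Wc}{\mathcal W}
\newcommand{\Rb}{\mathbb R}\newcommand{\Eb}{\mathbb E}
\newcommand{\Vsp}{\Vc_R^{\rm Sp}}\newcommand{\Usp}{\Uc_R^{\rm Sp}}
\newcommand{\bprow}{{\rm bp}_{\rm row}}\newcommand{\bpcol}{{\rm bp}_{\rm col}}
\newcommand{\BP}{{\rm BP}}
\newcommand{\Xt}{\widetilde{\Xv}}\newcommand{\Zt}{\widetilde{\Zv}}
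\newcommand{\xt}{\widetilde{\xv}}\newcommand{\vh}{\widehat{\vv}}

\title{Breakdown Points from One Inequality:\\ A short proof for the spherically normalized SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spherically normalized SVD of Han, Kim and Jung protects singular subspaces from outliers by rescaling the rows or columns of a data matrix. Their main theorem bounds the row-wise, column-wise and block-wise breakdown points of these subspaces. We prove the whole theorem from one inequality that can be read off the singular value decomposition. Applied to vectors orthogonal to the clean subspace, the inequality gives the lower bounds, with an explicit bound on the angle. Applied to a vector inside that subspace, it gives the upper bounds. The proof takes no limit and uses no eigenvector perturbation theorem. The same construction improves the upper bound for rank $R$ from $R+1$ to the exact value $1$ whenever the clean subspace is proper and uniquely determined. We also give an elementary proof of the accompanying accuracy theorem, with explicit constants and without its sample size assumption.
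\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The leading singular subspaces of a data matrix are the basis of most low-rank summaries, yet one corrupted row can rotate them by an angle arbitrarily close to $\pi/2$. The Spherically Normalized SVD (SpSVD) of \citet{han2024} limits such damage by scaling rows, or columns, to unit length before decomposing the matrix. The main result of that paper, its Theorem~5, says how much contamination the method withstands. The $R$-dimensional right subspace survives the replacement of fewer than $n_R$ rows, where $n_R$ is determined by the data, but it can be broken by replacing $R+1$ columns. The transposed statements hold for the left subspace.

The original proof uses two separate limiting arguments. For rows, it assumes breakdown, selects a vector of the corrupted subspace that is nearly orthogonal to the clean one, expands a quadratic form with error terms, and lets the errors vanish to reach a contradiction. For columns, it finds a sparse vector orthogonal to the clean subspace, sends the data to infinity along that vector, and tracks the leading singular vector with the Davis--Kahan theorem.

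In this work, both arguments are replaced by one observation. If $\Qv$ is the orthogonal projection onto the span of $R$ leading right singular vectors of a matrix $\Mv$, and $\sigma_R(\Mv)$ is the $R$th singular value, then
\begin{equation}\label{eq:key}
 \sigma_R(\Mv)\,\|\Qv\xv\|\le\|\Mv\xv\|\qquad\text{for every }\xv .
\end{equation}
We take $\Mv$ to be the normalized corrupted matrix. For rows, we let $\xv$ be orthogonal to the clean subspace. This bounds the sine of the angle by a ratio, and the definition of $n_R$ says precisely that the ratio is less than one. For columns, we let $\xv$ lie in the clean subspace and arrange that $\Mv\xv=\zero$. One explicit corrupted matrix then attains the angle $\pi/2$.

The main theorem is stated as Theorem~\ref{thm:main}, and its complete proof is Section~\ref{app:main}. We also reprove the other guarantee that Han et al.\ give for SpSVD, their Theorem~1 on statistical accuracy. The two proofs are independent.

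\paragraph{Related Works}

Earlier work bears on ours in three ways.
(1) Row-wise breakdown: The definitions and the statement of the main theorem are due to \citet{han2024}. We also keep their starting point, that $k$ normalized rows contribute between $0$ and $k$ to a quadratic form on the unit sphere. Later, \citet{han2025} and \citet{kim2025} gave lower bounds in terms of an eigenvalue gap, for winsorized principal component analysis (PCA) and for PCA based on a generalized Kendall's tau matrix, respectively. Section~\ref{sec:example} shows that no bound depending only on the eigenvalues can recover $n_R$. Inequality \eqref{eq:key} itself is textbook linear algebra, and estimating a sine through singular values is in the spirit of \citet{wedin1972}.
(2) Cellwise breakdown: Moving all observations onto a hyperplane by changing one cell per row is an idea that we take from \citet{raymaekers2023}. \citet[Proposition~5]{hubert2026} state a cellwise breakdown bound for orthogonally equivariant PCA. Those results count the corrupted cells per column and allow all columns to be affected, whereas we confine the changes to a few columns.
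(3) Spherical PCA: The normalization comes from \citet{locantore1999}. That it preserves the principal directions of an elliptical distribution goes back to \citet{marden1999} and \citet{boente1999}. Our accuracy proof includes this known symmetry argument, and the single-vector case of the argument of \citet{yu2015}. Its simplification is that a variance calculation replaces the sub-Gaussian covariance estimation theorem used by Han et al.

\section{THE ALGORITHM: Spherically Normalized SVD}\label{sec:alg}

\paragraph{Background}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The $r$th largest singular value of $\Mv$ is $\sigma_r(\Mv)$, which is zero when $r$ exceeds the rank. Apart from the existence of the SVD, the proof of the main theorem needs only the max--min formula
\begin{equation}\label{eq:maxmin}
 \sigma_R(\Mv)=\max_{\dim\mathcal L=R}\ \min_{\xv\in\mathcal L,\ \|\xv\|=1}\|\Mv\xv\| .
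\end{equation}
The accuracy theorem uses Weyl's inequality: the $j$th largest eigenvalues of two symmetric matrices differ by at most the spectral norm of their difference. For both facts, see \citet[Chapter~4]{horn2013}.

\paragraph{Algorithm}

Put $\xt=\xv/\|\xv\|$ for a nonzero vector $\xv$, and leave the zero vector unchanged. For $\Xv\in\Rb^{n\times p}$, let $\Xt$ be obtained by normalizing each row in this way. Given $1\le R\le\min(n,p)$, SpSVD computes $R$ leading right singular vectors of $\Xt$, whose span we denote by $\Vsp(\Xv)$. The same computation on $\Xv^T$ gives the left subspace $\Usp(\Xv)$. Ties between singular values may be resolved by any rule.

A last step pairs the left and right vectors one at a time, by minimizing the entrywise $\ell_1$ error of a rank-one fit. This step can reorder the vectors, but it does not change the two subspaces.

\paragraph{Statistical Accuracy}

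Let $\xv$ have a mean-zero elliptical distribution with covariance matrix $\Sigmav=\sum_{j=1}^p\lambda_j\vv_j\vv_j^T$, where the $\vv_j$ are orthonormal and $\lambda_1>\dots>\lambda_p$. Let $d_1\ge\dots\ge d_p$ be the eigenvalues of $\Sv=\Eb[\xt\xt^T]$, which by symmetry is the covariance matrix of $\xt$. Suppose that $(1-\epsilon)n$ rows of $\Xv$ are independent copies of $\xv$. The other $\epsilon n\ge1$ rows are arbitrary and may depend on them. Let $\vh_j$ be the $j$th right singular vector of $\Xt$.

\begin{thm}[Accuracy in any dimension]\label{thm:acc}
If $\delta_j:=\min_{i\ne j}|d_i-d_j|>0$, then
\[
 \Eb\Big[\min_{\pm}\|\vh_j\pm\vv_j\|\Big]
 \le\frac{2\sqrt2}{\delta_j}\Big(\epsilon+\sqrt{\frac{1-\epsilon}{n}}\Big)
 \le\frac{2\sqrt2}{\delta_j}\Big(\epsilon+\sqrt{(1-\epsilon)\epsilon}\Big).
\]
\end{thm}

The last bound is that of \citet[Theorem~1]{han2024}, with both constants equal to $2\sqrt2$ and without the assumption $n\ge Cp/\epsilon$. As in their proof, the vectors are numbered by decreasing singular value. Section~\ref{app:label} shows that the bound would be false if they were numbered by the pairing step.

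\section{BREAKDOWN POINTS}\label{sec:bp}

\paragraph{Breakdown of Subspaces}

Let $\Vc,\Wc\subset\Rb^p$ be $R$-dimensional subspaces with orthonormal basis matrices $\Vv,\Wv$. Their largest canonical angle $\theta=\theta(\Vc,\Wc)\in[0,\pi/2]$ is defined by $\cos\theta=\sigma_R(\Vv^T\Wv)$. Let $\Piv$ and $\Qv$ be the orthogonal projections onto $\Vc^\perp$ and $\Wc$. Then
\begin{equation}\label{eq:angle}
 \sin\theta=\|\Qv\Piv\|,\qquad\text{and}\qquad
 \theta=\pi/2\ \text{ if }\Qv\vv=\zero\text{ for some nonzero }\vv\in\Vc .
\end{equation}
Indeed, $\cos^2\theta$ is the minimum of $\|\Vv^T\wv\|^2=1-\|\Piv\wv\|^2$ over unit vectors $\wv\in\Wc$, so $\sin\theta=\|\Piv\Qv\|=\|\Qv\Piv\|$. In the second assertion, the hypothesis makes $\Wv^T\Vv$ singular.

\paragraph{Contamination of Rows, Columns and Blocks}

A subspace-valued statistic $\mathcal T$ \emph{breaks down} at $\Xv$ under a class of corrupted matrices $\Zv$ if $\sup_{\Zv}\theta(\mathcal T(\Xv),\mathcal T(\Zv))=\pi/2$. The row-wise breakdown point $\bprow(\mathcal T;\Xv)$ is the least $k\ge1$ for which this happens when any $k$ rows may be replaced by arbitrary values. The column-wise breakdown point $\bpcol(\mathcal T;\Xv)$ is defined in the same way with columns. We order block sizes coordinatewise by $\preceq$. The set $\BP(\mathcal T;\Xv)$ consists of the minimal sizes $(k,l)$ for which replacing a $k\times l$ submatrix, not necessarily contiguous, causes breakdown.

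If breakdown never occurs, we set $\bprow=n+1$ and $\bpcol=p+1$. Some such convention is needed for the original statement too, because $\Vsp$ is constant when $R=p$, and $\Usp$ is constant when $R=n$.

\section{ROBUSTNESS OF SpSVD}\label{sec:robust}

From now on, $\Piv$ is the orthogonal projection onto $\Vsp(\Xv)^\perp$. Define
\begin{equation}\label{eq:nr}
 n_R=\min\Big\{1\le k\le n:\ k\ge\min_{\Av}\big[\sigma_R(\Av)^2-\sigma_1(\Av\Piv)^2\big]\Big\},
\end{equation}
where $\Av$ ranges over the submatrices formed by $n-k$ rows of $\Xt$. The value $k=n$ always qualifies. Let $p_R$ be the corresponding number for $\Xv^T$ and $\Usp(\Xv)$.

\begin{thm}[Main theorem; Theorem~5 of \citealp{han2024}]\label{thm:main}
For every $\Xv\in\Rb^{n\times p}$ and every $1\le R\le\min(n,p)$:
\begin{enumerate}[label=(\roman*)]
\item $\bprow(\Usp;\Xv)\le R+1$ and $\bpcol(\Usp;\Xv)\ge p_R$, and each $(k,l)\in\BP(\Usp;\Xv)$ satisfies $(1,p_R)\preceq(k,l)$.
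\item $\bprow(\Vsp;\Xv)\ge n_R$ and $\bpcol(\Vsp;\Xv)\le R+1$, and each $(k,l)\in\BP(\Vsp;\Xv)$ satisfies $(n_R,1)\preceq(k,l)$.
\end{enumerate}
\end{thm}

The proof also explains the form of \eqref{eq:nr}. If $\Zv$ is obtained by replacing $k<n_R$ rows, and $\Av$ consists of the untouched rows of $\Xt$, it gives
\begin{equation}\label{eq:sin}
 \sin^2\theta\big(\Vsp(\Xv),\Vsp(\Zv)\big)\le\frac{\sigma_1(\Av\Piv)^2+k}{\sigma_R(\Av)^2}<1 .
\end{equation}

In the proof of the upper bound, a single column causes the breakdown. The other $R$ columns only keep the rank from falling below $R$ and the rows from vanishing. Omitting them leads to the exact value.

\begin{prop}\label{prop:one}
Suppose that ${\rm rank}(\Xv)\ge R$. Then $\bpcol(\Vsp;\Xv)=1$ if $R<p$, and $\bprow(\Usp;\Xv)=1$ if $R<n$.
\end{prop}

For $R<p$, the subspace $\Vsp(\Xv)$ is independent of tie-breaking exactly when $\sigma_R(\Xt)>\sigma_{R+1}(\Xt)$. The rank condition then holds automatically.

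\section{A NUMERICAL EXAMPLE}\label{sec:example}

One might hope to shorten the proof further by quoting a perturbation bound in terms of the spectrum of $\Xt^T\Xt$. The following example, with $n=100$, $p=2$ and $R=1$, shows that this would lose part of the theorem.

Let $\Xv$ have $50$ rows $(0.8,0.6)$ and $50$ rows $(0.8,-0.6)$. Let $\Xv'$ have $64$ rows $(1,0)$ and $36$ rows $(0,1)$. Both matrices have unit rows and Gram matrix ${\rm diag}(64,36)$, so both have the first coordinate axis as their leading subspace. Replacing $15$ of the rows $(1,0)$ of $\Xv'$ by $(0,1)$ gives the Gram matrix ${\rm diag}(49,51)$ and causes breakdown. Hence a lower bound that depends only on the Gram matrix cannot exceed $15$ here. For $\Xv$, however, every $\Av$ in \eqref{eq:nr} satisfies
\[
 \sigma_1(\Av)^2-\sigma_1(\Av\Piv)^2\ge(0.64-0.36)(100-k)>k\qquad\text{for }k\le21 ,
\]
so $n_1\ge22$.

\section{CONCLUSIONS AND FUTURE WORKS}

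All the breakdown bounds of \citet{han2024} for SpSVD follow from inequality \eqref{eq:key}, applied to the orthogonal complement of the clean subspace and to one vector inside it. The argument also bounds the angle before breakdown, and it determines the column-wise breakdown point of the right subspace for all data of rank at least $R$. We have not determined the exact row-wise breakdown point of that subspace, or the full set of its block-wise breakdown points.

\section{Appendix}
\subsection{TECHNICAL DETAILS}

\subsubsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

\begin{proof}
We first show that $\Sv\vv_j=d_j\vv_j$. In the basis $\vv_1,\dots,\vv_p$, ellipticity means that $\xv$ has coordinates $\sqrt{\lambda_i}\,s_i$, where the law of $(s_i)$ is orthogonally invariant. (If $\lambda_p=0$, the last row and column of $\Sv$ vanish, and we omit that coordinate in this paragraph.) Changing the sign of one $s_i$ shows that $\Sv$ is diagonal. For $i<l$, put $c=\sum_{r\ne i,l}\lambda_rs_r^2$. With $0/0=0$,
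\[
 S_{ii}=\Eb\,\frac{\lambda_is_i^2}{\lambda_is_i^2+\lambda_ls_l^2+c}
 \ \ge\ \Eb\,\frac{\lambda_ls_i^2}{\lambda_ls_i^2+\lambda_is_l^2+c}=S_{ll}.
\]
The inequality holds pointwise because $\lambda_i>\lambda_l$, and the last equality follows by exchanging $s_i$ and $s_l$. Thus $S_{jj}=d_j$.

Next, put $\widehat\Sv=\Xt^T\Xt/n$ and $\Delta=\|\widehat\Sv-\Sv\|$. Then $n(\widehat\Sv-\Sv)=\sum_i\Dv_i$, where $\Dv_i=\xt_i\xt_i^T-\Sv$ and $\xv_i^T$ is the $i$th row of $\Xv$. Each $\Dv_i$ is a difference of two symmetric matrices with spectra in $[0,1]$, so $\|\Dv_i\|\le1$. For the clean rows, the $\Dv_i$ are independent and centered, and $\Eb\|\Dv_i\|_{\rm F}^2\le\Eb\|\xt_i\|^4\le1$. Their sum therefore has mean squared Frobenius norm at most $(1-\epsilon)n$. Hence
\begin{equation}\label{eq:delta}
 \Eb\Delta\le\epsilon+\sqrt{(1-\epsilon)/n}.
\end{equation}

Finally, let $\widehat d_j$ be the $j$th largest eigenvalue of $\widehat\Sv$, and let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\vh_j$ and $\vv_j$. Expanding $\vh_j$ in the basis $(\vv_i)$ and using Weyl's inequality, we obtain
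\[
 \delta_j\sin\theta\le\|(\Sv-d_j\Iv)\vh_j\|
 =\|(\Sv-\widehat\Sv)\vh_j+(\widehat d_j-d_j)\vh_j\|\le2\Delta .
\]
Since $\min_\pm\|\vh_j\pm\vv_j\|=2\sin(\theta/2)\le\sqrt2\sin\theta$, the first bound follows from \eqref{eq:delta}. The second holds because $1/n\le\epsilon$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Part (i) is part (ii) applied to $\Xv^T$, so we prove (ii). Write $\Vc=\Vsp(\Xv)$. For a corrupted matrix $\Zv$, let $\wv_1,\dots,\wv_p$ be the right singular vectors of $\Zt$, and let $\Qv$ project orthogonally onto $\Vsp(\Zv)={\rm span}(\wv_1,\dots,\wv_R)$. For every $\xv\in\Rb^p$,
\begin{equation}\label{eq:star}
 \|\Zt\xv\|^2=\sum_{r=1}^p\sigma_r(\Zt)^2(\wv_r^T\xv)^2\ \ge\ \sigma_R(\Zt)^2\,\|\Qv\xv\|^2 .
\end{equation}

\emph{Rows.} Replace $k<n_R$ rows. Then $\Zt$ consists of a submatrix $\Av$ of $\Xt$ and $k$ further rows of length at most one. By \eqref{eq:maxmin}, $\sigma_R(\Av)\le\sigma_R(\Zt)$. So for every unit vector $\xv\in\Vc^\perp$, \eqref{eq:star} gives
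\[
 \sigma_R(\Av)^2\,\|\Qv\xv\|^2\ \le\ \|\Zt\xv\|^2\ \le\ \sigma_1(\Av\Piv)^2+k\ <\ \sigma_R(\Av)^2 ,
\]
where the last step is the definition of $n_R$. By \eqref{eq:angle}, this proves \eqref{eq:sin}. There are finitely many choices of $\Av$, so the angle stays bounded away from $\pi/2$. Thus $\bprow(\Vsp;\Xv)\ge n_R$.

\emph{Blocks.} A $k\times l$ block lies within $k$ rows, so it can cause breakdown only if $k\ge n_R$.

\emph{Columns.} There is nothing to prove if $R=p$, so let $R<p$. Choose $\vv\in\Vc$ with some coordinate equal to one, say $v_1=1$. Overwrite columns $2,\dots,R+1$ of $\Xv$ with an $n\times R$ matrix of rank $R$ that has no zero row, for instance $\Iv_R$ with its last row repeated. Then overwrite the first column with $-\sum_{j\ge2}v_j\zv^j$, where $\zv^2,\dots,\zv^p$ are the other columns as they now stand. The resulting matrix $\Zv$ has rank at least $R$ and satisfies $\Zv\vv=\zero$. Normalizing the rows preserves both properties, so \eqref{eq:star} gives $\Qv\vv=\zero$. By \eqref{eq:angle} the angle equals $\pi/2$, and $\bpcol(\Vsp;\Xv)\le R+1$.
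\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:one}}

\begin{proof}
By transposition, it suffices to treat $\Vc=\Vsp(\Xv)$ with $R<p$. Suppose that some $\vv\in\Vc$ has $v_j=1$, and that deleting column $j$ of $\Xv$ leaves rank at least $R$. Let $\ev_j$ be the $j$th coordinate vector. The matrix $\Zv=\Xv-\Xv\vv\ev_j^T$ differs from $\Xv$ only in column $j$, has rank at least $R$, and satisfies $\Zv\vv=\zero$. Since zero rows are left unchanged, normalization preserves the last two properties, and \eqref{eq:star} again gives breakdown.

If ${\rm rank}(\Xv)>R$, any coordinate that does not vanish on $\Vc$ can serve as $j$. If ${\rm rank}(\Xv)=R$, then $\Vc$ is the row space of $\Xv$, and some column $j$ is a linear combination of the others. This $j$ serves unless the column is zero. In that case $\ev_j\perp\Vc$, and we replace the column by $t\Xv\vv$ for a unit vector $\vv\in\Vc$. The new row space is $\{\xv+t(\vv^T\xv)\ev_j:\xv\in\Vc\}$. It has dimension $R$, so it equals $\Vsp(\Zv)$. It contains $\vv+t\ev_j$, whose angle with $\Vc$ tends to $\pi/2$ as $t\to\infty$.
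\end{proof}

\subsection{NUMBERING OF THE SINGULAR VECTORS}\label{app:label}

This section justifies the numbering in Theorem~\ref{thm:acc}; none of the proofs above depends on it. The pairing step of SpSVD gives the first label to the computed left and right vectors $\uv,\vv$ that minimize $\min_{d\in\Rb}\sum_{i,j}|x_{ij}-du_iv_j|$. We show that outliers can control this label.

Take $p=R=2$ and clean rows from $N(\zero,{\rm diag}(2,1))$. Here $d_1>d_2$, since the pointwise inequality in Section~\ref{app:acc} is almost surely strict. Let $k$ outlying rows equal $t\av^T$, where $\av=(1,2)^T$ and $t>0$. The vectors $\vh_1,\vh_2$ do not depend on $t$. The function $f(\vv)=\min_{s\in\Rb}\|\av-s\vv\|_1$ is continuous on the unit circle, with $f(\pm\ev_1)=2$ and $f(\pm\ev_2)=1$.

Every fit with right factor $\vv$ has loss at least $tkf(\vv)$ on the outlying rows. As $t\to\infty$, both normalized columns tend to the normalized indicator vector of those rows, and so does the leading left vector, up to sign. The best fit with right factor $\vv$ therefore has loss $tkf(\vv)+o(t)$. Whenever $f(\vh_2)<f(\vh_1)$, the first label goes to $\vh_2$ for all large $t$.

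Now fix an integer $k\ge2C$, so that $\epsilon=k/n$ satisfies $n\ge Cp/\epsilon$. By Theorem~\ref{thm:acc}, $\vh_j\to\ev_j$ up to sign, in probability, as $n\to\infty$. For each large $n$, Fatou's lemma then gives a $t$ for which the vector labeled first has expected distance greater than $1$ from $\pm\ev_1$. The bound of Theorem~\ref{thm:acc} tends to zero, so it cannot hold for this labeling with any choice of constants.

\end{document}
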